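# A Short Proof of Convergence for the Resampling-Free Stochastic Projection Contraction Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Cai and Han proved almost sure convergence of a projection contraction algorithm for stochastic variational inequalities that uses one batch of samples per iteration. Their proof rests on a theorem from empirical process theory and on the supermartingale convergence theorem. We give a self-contained proof that uses neither. The prediction point lies close to a curve that is fixed before the batch is drawn, and the fundamental theorem of calculus bounds the sampling error along this curve. The rest of the argument is deterministic. It covers all admissible parameters and needs second moments where the original proof needs fourth moments.

**AMS subject classifications:** 90C15, 90C33, 49J40, 65K15

**Key words:** Stochastic variational inequality, projection contraction algorithm, line search, correlated sampling error, almost sure convergence.

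## 1. Introduction

Let $\xi$ be a random variable with values in $\Xi$ and distribution $\mathbf P$. Let $T:\mathbb R^n\times\Xi\to\mathbb R^n$ be measurable, with mean $F(x)=\mathbb E[T(x,\xi)]$. Given a non-empty closed convex set $\Omega\subset\mathbb R^n$, the stochastic variational inequality (SVI) asks for $x^*\in\Omega$ such that
$$
\langle x-x^*,F(x^*)\rangle\ge0,\qquad\forall x\in\Omega. \tag{1.1}
$$

The stochastic extragradient methods of [6, 7, 9] and the forward-backward-forward method of [1] solve (1.1) with two independent batches per iteration. The stochastic improved projection contraction (S-IPC) algorithm of Li, Cai and Han [8] uses a single batch for the line search, the prediction and the correction. Their main result, [8, Theorem 3.1], states that its iterates converge almost surely (a.s.) to a solution.

The difficulty is the sampling error at the prediction point $z^k$. This point and its step size both depend on the batch, so the error is not an average of independent centered terms. In [8, Lemma 3.4] the required bound is quoted from Iusem, Jofré, Oliveira and Thompson [7] and from [9]. The proof in [7] encloses $z^k$ in an $n$-dimensional ball and bounds an empirical process over that ball, using chaining, self-normalized concentration and moment inequalities for suprema.

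The closest attempt to avoid this theory is due to Xiao, Shanbhag and Xie [12, Lemma 3.5], who study a two-batch extragradient method on a compact set. They compare $z^k$ with the noise-free prediction computed from the previous step size. This leaves a term proportional to the probability that the step size changes, which they control by allowing increases only at prescribed restarts. S-IPC may increase its step size at every iteration, so that control is not available. Same-sample extragradient methods with prescribed step sizes are studied in [13]. We know of no proof of [8, Theorem 3.1] other than the original one.

We also compare $z^k$ with a noise-free prediction, but we treat all step sizes at once. Our contributions are the following.

1. As the step size varies, the noise-free predictions trace a Lipschitz curve that does not depend on the current batch. The error along this curve is the integral of its derivative, and the derivative is an ordinary centered sample mean. This observation replaces the empirical process theorem.

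2. It follows that the relative errors are a.s. summable, so convergence can be proved on each sample path. No supermartingale theorem, moment bound for the step size, or monotonicity property of the residual is needed. The case distinctions of [8] on the offset weight and on the distance to a solution also disappear.

3. Only second moments of the data are used. The proof in [8] uses a finite fourth moment of $T(x^*,\xi)$, although its list of assumptions leaves this implicit. We show by an example that some moment condition beyond integrability is necessary.

Section 2 collects the tools, including the estimate along a curve. Section 3 states the algorithm and proves its convergence. Section 4 contains the example, and Section 5 concludes.

## 2. Preliminaries

### 2.1. Notation and basic properties

We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for the projection onto $\Omega$, and $SOL(\Omega,F)$ for the solution set of (1.1). For $\sigma>0$, the operator $F$ is $\sigma$-cocoercive if
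$$
\langle x-y,F(x)-F(y)\rangle\ge\sigma\|F(x)-F(y)\|^2,\qquad\forall x,y\in\mathbb R^n.
$$
The projection is nonexpansive, and $\Pi(x)$ is characterized among the points of $\Omega$ by
$$
\langle x-\Pi(x),\Pi(x)-y\rangle\ge0,\qquad\forall y\in\Omega; \tag{2.1}
$$
see [4]. Hence, for any $h>0$, a point $x$ solves (1.1) if and only if $x=\Pi(x-hF(x))$.

If $Y_1,\dots,Y_N$ are independent copies of a square integrable random vector $Y$, then the Cauchy–Schwarz inequality and the additivity of variance give
$$
\mathbb E\Big\|\frac1N\sum_{j=1}^NY_j-\mathbb EY\Big\|\le\Big(\frac{\mathbb E\|Y\|^2}{N}\Big)^{1/2}. \tag{2.2}
$$

The next lemma is standard in the study of quasi-Fejér sequences; see [2].

**Lemma 2.1.** *Let $V_k,b_k,s_k\ge0$ be numbers with $V_{k+1}\le(1+b_k)V_k-s_k$ and $\sum_kb_k<\infty$. Then $\{V_k\}$ converges and $s_k\to0$.*

*Proof.* The products $P_k=\prod_{j<k}(1+b_j)$ have a finite limit, and $V_k/P_k$ is non-increasing. So $\{V_k\}$ converges, and $0\le s_k\le(1+b_k)V_k-V_{k+1}\to0$. □

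### 2.2. The sampling error along a curve

In this subsection, suppose that $T(\cdot,\xi)$ is $L(\xi)$-Lipschitz continuous for every $\xi$, and that for some constant $M>0$,
$$
\mathbb E[L(\xi)^2]\le M^2,\qquad\mathbb E\|T(0,\xi)\|^2\le M^2. \tag{2.3}
$$
Then $F$ is $M$-Lipschitz continuous, and Minkowski's inequality gives
$$
\|F(x)\|\le\big(\mathbb E\|T(x,\xi)\|^2\big)^{1/2}\le M(1+\|x\|). \tag{2.4}
$$

We use the classical bound of a function on an interval by its initial value and the integral of its derivative, that is, the one-dimensional Sobolev inequality.

**Lemma 2.2.** *Let $\xi_1,\dots,\xi_N$ be independent samples from $\mathbf P$, and put $\epsilon(x)=\frac1N\sum_{j=1}^NT(x,\xi_j)-F(x)$. For every deterministic $K$-Lipschitz curve $y:[0,b]\to\mathbb R^n$,*
$$
\mathbb E\Big[\max_{0\le t\le b}\|\epsilon(y(t))\|\Big]\le\frac{M\,(1+\|y(0)\|+Kb)}{\sqrt N}.
$$

*Proof.* For each $\xi$, the map $t\mapsto T(y(t),\xi)$ is $KL(\xi)$-Lipschitz, so it is the integral of its derivative:
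$$
T(y(t),\xi)=T(y(0),\xi)+\int_0^tg(s,\xi)\,ds,\qquad\|g(s,\xi)\|\le KL(\xi).
$$
To make $g$ jointly measurable, define it as the limit of the difference quotients with increments $1/m$, $m\to\infty$, where this limit exists, and as $0$ elsewhere.

Average this identity over the samples and subtract its expectation. By Fubini's theorem and the triangle inequality,
$$
\max_{0\le t\le b}\|\epsilon(y(t))\|\le\|\epsilon(y(0))\|+\int_0^b\Big\|\frac1N\sum_{j=1}^Ng(s,\xi_j)-\mathbb E[g(s,\xi)]\Big\|\,ds.
$$
By (2.2) and (2.4), the first term has expectation at most $M(1+\|y(0)\|)/\sqrt N$. By (2.2), the integrand has expectation at most $KM/\sqrt N$ for every $s$. Integrating over $s$ gives the claim. □

## 3. Convergence of the stochastic projection contraction algorithm

We first restate the algorithm of [8].

---

**Algorithm 3.1** (S-IPC [8])

Choose $x^0\in\mathbb R^n$, batch sizes $N_k\in\mathbb N$, and parameters
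$$
0<\mu<\nu<1,\quad0<\underline h<1\le\gamma^0\le\overline h<4\sigma,\quad\beta\in[0,1],\quad\theta\in(0,1),\quad\tau>1,\quad\eta\in(0,2).
$$
For $k=0,1,2,\dots$, perform the following steps.

1. **Sampling.** Draw $\xi_1^k,\dots,\xi_{N_k}^k$ and put $T_k(\cdot)=\frac1{N_k}\sum_{j=1}^{N_k}T(\cdot,\xi_j^k)$.

2. **Line search.** For $\gamma>0$, let
$$
z^k(\gamma)=\Pi(x^k-\gamma T_k(x^k)),\qquad r_k(\gamma)=\frac{\gamma\|T_k(z^k(\gamma))-T_k(x^k)\|}{\|z^k(\gamma)-x^k\|}.
$$
Start from $\gamma=\gamma^k$. While $r_k(\gamma)>\nu$, replace $\gamma$ by $\theta\gamma\min\{1,1/r_k(\gamma)\}$. Call the accepted value $h_k$.

3. **Prediction and correction.** Set $z^k=z^k(h_k)$ and $x^{k+1}=x^k-\eta\alpha_kd^k$, where
$$
u^k=x^k-z^k,\qquad v^k=h_k\big(T_k(x^k)-T_k(z^k)\big),\qquad d^k=u^k-\beta v^k,
$$
$$
\varphi_k=(1-\beta)\Big(1-\frac{h_k}{4\sigma}\Big)\|u^k\|^2+\beta\langle u^k,u^k-v^k\rangle,\qquad\alpha_k=\frac{\varphi_k}{\|d^k\|^2}.
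$$

4. **Next trial step.** Take $\tau h_k$ if $r_k(h_k)\le\mu$, and $h_k$ otherwise. Let $\gamma^{k+1}$ be the projection of this number onto $[\underline h,\overline h]$.

---

**Remark 3.1.** If $z^k(\gamma)=x^k$, we put $r_k(\gamma)=0$, so that $\gamma$ is accepted, as in [8]. In that case $d^k=0$ and $x^{k+1}=x^k$. We omit the stopping test because the theorem concerns the infinite sequence.

**Assumption 3.1.**

(i) $SOL(\Omega,F)\ne\emptyset$.

(ii) $F$ is $\sigma$-cocoercive.

(iii) $T(\cdot,\xi)$ is a.s. $L(\xi)$-Lipschitz continuous with $\mathbb E[L(\xi)^2]<\infty$, and $\mathbb E\|T(x,\xi)\|^2<\infty$ for at least one $x$.

(iv) The samples $\xi_j^k$, over all $j$ and $k$, are independent with distribution $\mathbf P$.

(v) $\sum_k1/\sqrt{N_k}<\infty$.

**Remark 3.2.** These conditions are weaker than those used in [8]. There, $\{N_k\}$ is increasing and $\mathbb E[L(\xi)^4]<\infty$. Moreover, $\mathbb E\|T(x^*,\xi)\|^4<\infty$ is needed for the constant $D_3$ of [8, Proposition 3.1] to be finite. This last condition is not listed in [8, Assumption 3.1], but Section 4 shows that the theorem is false if it is simply omitted.

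After discarding a null subset of $\Xi$ and replacing $L$ by $\max\{L,1\}$, we may assume that $T(\cdot,\xi)$ is $L(\xi)$-Lipschitz with $1\le L(\xi)<\infty$ for every $\xi$. Since $\|T(0,\xi)\|\le\|T(x,\xi)\|+L(\xi)\|x\|$, condition (2.3) holds for some $M$. We use the notation
$$
\epsilon_k=T_k-F,\qquad L_k=\frac1{N_k}\sum_{j=1}^{N_k}L(\xi_j^k),\qquad\kappa=\min\Big\{1-\frac{\overline h}{4\sigma},\,1-\nu\Big\}>0,
$$
$$
w_k=1+\|x^k\|,\qquad\delta_k=\frac{\|\epsilon_k(x^k)\|+\|\epsilon_k(z^k)\|}{w_k}.
$$
The operator $T_k$ is $L_k$-Lipschitz, and $\epsilon_k$ is $(L_k+M)$-Lipschitz.

The first two lemmas hold for every realization of the samples. They are short forms of the usual projection contraction estimates; compare [5, 10] and [8, Lemmas 3.1–3.3].

**Lemma 3.1.** *Under Assumption 3.1, the line search terminates, and $\min\{\underline h,\theta\nu/L_k\}\le h_k\le\overline h$.*

*Proof.* Since $r_k(\gamma)\le\gamma L_k$, every rejected $\gamma$ exceeds $\nu/L_k$. Each rejection multiplies $\gamma$ by at most $\theta$, so the search terminates. The first trial value lies in $[\underline h,\overline h]$, and the value following a rejected $\gamma$ is $\theta\min\{\gamma,\gamma/r_k(\gamma)\}\ge\theta\nu/L_k$. □

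**Lemma 3.2.** *Let Assumption 3.1 hold and let $u^k\ne0$. Then $d^k\neq0$,*
$$
\varphi_k\ge\kappa\|u^k\|^2,\qquad\frac\kappa4\le\alpha_k\le\frac1\kappa, \tag{3.1}
$$
*and, for every $x^*\in SOL(\Omega,F)$,*
$$
\langle x^k-x^*,d^k\rangle\ge\varphi_k-\overline h\,\delta_kw_k\|z^k-x^*\|. \tag{3.2}
$$

*Proof.* We drop the index $k$ from $x,z,u,v,d,h,\varphi$. The line search ensures $\|v\|\le\nu\|u\|$, so $\varphi\ge\kappa\|u\|^2$ and $\|d\|\le2\|u\|$. The definition of $\varphi$ can be rewritten as
$$
\varphi=\langle u,d\rangle-\frac{(1-\beta)h}{4\sigma}\|u\|^2. \tag{3.3}
$$
Thus $\kappa\|u\|^2\le\varphi\le\|u\|\|d\|$. In particular $\|d\|\ge\kappa\|u\|$, and (3.1) follows.

For any $y\in\mathbb R^n$, put $G=F(y)-F(x^*)$. Since $z\in\Omega$, (1.1) and cocoercivity give the standard three-point inequality
$$
\langle z-x^*,F(y)\rangle\ge\langle z-x^*,G\rangle\ge\sigma\|G\|^2-\|z-y\|\|G\|\ge-\frac{\|z-y\|^2}{4\sigma}. \tag{3.4}
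$$
Now write
$$
d=\big(x-hT_k(x)-z\big)+h\big((1-\beta)T_k(x)+\beta T_k(z)\big).
$$
By (2.1), the first bracket has a nonnegative inner product with $z-x^*$. In the second, substitute $T_k=F+\epsilon_k$ and apply (3.4) with $y=x$ and with $y=z$. This yields
$$
\langle z-x^*,d\rangle\ge-\frac{(1-\beta)h}{4\sigma}\|u\|^2-\overline h\,\delta_kw_k\|z-x^*\|.
$$
Adding $\langle u,d\rangle$ to both sides and using (3.3) proves (3.2). □

The next lemma is the only probabilistic step in this section. Of the step size $h_k$, its proof uses only that $h_k\in[0,\overline h]$.

**Lemma 3.3.** *Under Assumption 3.1, almost surely*
$$
\sup_kL_k<\infty\qquad\text{and}\qquad\sum_k\delta_k<\infty. \tag{3.5}
$$

*Proof.* Define the curve of noise-free predictions and a relative error along it by
$$
y_k(t)=\Pi\big(x^k-tF(x^k)\big),\qquad a_k=\frac1{w_k}\Big(\|\epsilon_k(x^k)\|+\max_{0\le t\le\overline h}\|\epsilon_k(y_k(t))\|\Big).
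$$
By nonexpansiveness of $\Pi$ and (2.4), the curve $y_k$ is $Mw_k$-Lipschitz and $1+\|y_k(0)\|\le(1+\|\Pi(0)\|)w_k$. It depends only on $x^k$, which is independent of the $k$-th batch. Conditionally on $x^k$, we may therefore apply Lemma 2.2 to $y_k$ and to the constant curve $x^k$. This gives the first of the bounds
$$
\mathbb E[a_k]\le\frac{M\,(2+\|\Pi(0)\|+M\overline h)}{\sqrt{N_k}},\qquad\mathbb E\big|L_k-\mathbb E[L(\xi)]\big|\le\frac M{\sqrt{N_k}},
$$
and the second follows from (2.2). Both bounds are summable. By monotone convergence, a.s. $\sum_ka_k<\infty$ and $L_k\to\mathbb E[L(\xi)]$.

It remains to pass from the curve to $z^k$. Nonexpansiveness gives $\|z^k-y_k(h_k)\|\le\overline h\|\epsilon_k(x^k)\|$, and so
$$
\|\epsilon_k(z^k)\|\le\|\epsilon_k(y_k(h_k))\|+(L_k+M)\,\overline h\,\|\epsilon_k(x^k)\|.
$$
Hence $\delta_k\le\big(1+(L_k+M)\overline h\big)a_k$, which proves (3.5). □

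We now obtain quasi-Fejér monotonicity on each sample path, for all solutions at once.

**Proposition 3.1.** *Let Assumption 3.1 hold, and fix a sample path satisfying (3.5). For every $x^*\in SOL(\Omega,F)$ there is a finite constant $C$, depending on $x^*$ and on the path, such that $V_k=1+\|x^k-x^*\|^2$ satisfies*
$$
V_{k+1}\le(1+C\delta_k)V_k-c\|u^k\|^2\quad\text{for all }k,\qquad c=\frac{\eta(2-\eta)\kappa^2}{4}>0.
$$

*Proof.* If $u^k=0$, then $V_{k+1}=V_k$ and the inequality holds. Otherwise, expand the square and use $\alpha_k\|d^k\|^2=\varphi_k$ together with Lemma 3.2:
$$
\begin{aligned}
V_{k+1}&=V_k-2\eta\alpha_k\langle x^k-x^*,d^k\rangle+\eta^2\alpha_k\varphi_k\\
&\le V_k-\eta(2-\eta)\alpha_k\varphi_k+2\eta\alpha_k\overline h\,\delta_kw_k\|z^k-x^*\|\\
&\le V_k-c\|u^k\|^2+\frac{4\overline h}{\kappa}\,\delta_kw_k\|z^k-x^*\|.
\end{aligned}
$$
We have $w_k\le(2+\|x^*\|)\sqrt{V_k}$. Since $x^*=\Pi(x^*)$, nonexpansiveness and (2.4) also give
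$$
\|z^k-x^*\|\le\|x^k-x^*\|+\overline h\|T_k(x^k)\|\le\sqrt{V_k}+\overline h(M+\delta_k)w_k.
$$
The sequence $\{\delta_k\}$ is bounded by (3.5). Therefore $w_k\|z^k-x^*\|$ is at most a constant multiple of $V_k$, as required. □

**Theorem 3.1.** *Under Assumption 3.1, the iterates $\{x^k\}$ of Algorithm 3.1 converge almost surely to a point of $SOL(\Omega,F)$.*

*Proof.* By Lemma 3.3, it suffices to consider a sample path satisfying (3.5). Proposition 3.1 and Lemma 2.1 show that $\{\|x^k-x^*\|\}$ converges for every solution $x^*$. Since a solution exists, they also show that $\{x^k\}$ is bounded and that $u^k\to0$. Consequently $\|\epsilon_k(x^k)\|\le\delta_kw_k\to0$.

By Lemma 3.1 and (3.5), the step sizes $h_k$ lie in a compact subset of $(0,\infty)$. Choose a subsequence along which $x^k\to x^\infty$ and $h_k\to h_\infty>0$. Passing to the limit in
$$
x^k-u^k=\Pi\big(x^k-h_kF(x^k)-h_k\epsilon_k(x^k)\big)
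$$
gives $x^\infty=\Pi(x^\infty-h_\infty F(x^\infty))$, so $x^\infty$ is a solution. The sequence $\{\|x^k-x^\infty\|\}$ therefore converges, and it has a subsequence tending to $0$. Hence $x^k\to x^\infty$. □

**Remark 3.3.** The argument also settles two points in the original proof.

(i) For $\beta=1$, the proof of [8, Lemma 3.3] uses $\alpha_k\le(1+\nu)/(1-2\nu)\le2$. This chain is valid only for $\nu\le1/5$, whereas (3.1) holds for all $\nu\in(0,1)$ and $\beta\in[0,1]$.

(ii) The last step in [8] substitutes a random cluster point into a statement proved a.s. for each fixed solution. This requires a further separability argument, such as the one in [3]. Here the event (3.5) does not depend on $x^*$, so none is needed.

## 4. An example on the moment condition

We show that integrability of $T(x,\xi)$ is not enough, even if $F$ is strongly monotone and $L$ is constant.

Let $\xi$ have the symmetric stable law with characteristic function $\exp(-|t|^{5/4})$. It satisfies $\mathbb P(|\xi|>t)\sim c_0t^{-5/4}$ as $t\to\infty$, for some $c_0>0$ [11, Section 1.2]. Thus it has mean zero and infinite variance. Take
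$$
\Omega=\mathbb R,\qquad T(x,\xi)=\frac x2+\xi,\qquad N_k=(k+1)^4.
$$
Then $F(x)=x/2$ is $2$-cocoercive, the only solution is $0$, and every condition listed in [8, Assumption 3.1] holds.

Run Algorithm 3.1 from any $x^0$ with $\gamma^0=\overline h=\beta=\eta=1$ and $\nu=3/4$. Since $r_k(1)\le1/2$, we have $h_k=1$ for all $k$. Also $d^k=u^k/2$, and $\alpha_k=2$ whenever $u^k\ne0$. Writing $\bar\xi_k$ for the mean of the $k$-th batch, we obtain
$$
x^{k+1}=\frac{x^k}2-\bar\xi_k.
$$
So $x^k\to0$ would force $\bar\xi_k\to0$.

The characteristic function shows that $\bar\xi_k$ has the law of $N_k^{-1/5}\xi$. Hence $\mathbb P(|\bar\xi_k|>1)\sim c_0/(k+1)$, which is not summable. The batches are independent, so the second Borel–Cantelli lemma gives $|\bar\xi_k|>1$ infinitely often, a.s. With probability one, the iterates do not converge to the solution.

## 5. Conclusion

We have proved the convergence theorem of Li, Cai and Han for the unchanged algorithm and its full parameter range, under weaker moment conditions. The proof has three steps:

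(i) The prediction point lies near a curve that does not depend on the current batch.

(ii) Integrating the variance bound (2.2) along this curve shows that the relative errors are a.s. summable.

(iii) A deterministic quasi-Fejér argument gives convergence on almost every sample path.

Steps (i) and (ii) do not depend on how the bounded step size is selected, so they may also be useful for other stochastic line search methods. We have not determined whether a moment of order below two suffices in Theorem 3.1.
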